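# Tight Bounds on Window Size and Memory for Bounded Window Parity Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Main, Randour and Sproston showed that a player who wins a timed game for a conjunction of bounded window parity objectives can do so with finite memory and with a uniform bound on the size of windows. We determine how small each of these two quantities can be made. Consider $K$ dimensions with priorities in $\{0,\dots,2r\}$, and let $b=r+1$ and $G=1+b+\dots+b^{K-1}$.

In games on graphs, the worst-case memory is exactly $Kb^{K-1}$, and the worst-case window bound on $n$ vertices is $(n-O(Kb))\cdot G$. In particular, the worst-case memory of request-response games with $K$ pairs is exactly $K2^{K-1}$.

In timed games with at most $N$ state regions, the window bound $NG+1$ suffices. This is optimal up to a constant factor for every fixed number of clocks. Up to a factor of two, the worst-case memory is $(K+b)b^{K-1}$ for region strategies and $b^K$ for arbitrary Mealy machines. Hence a single objective, which needs no memory on graphs, can need memory linear in the number of priorities in a timed game. All bounds hold for both the direct and the prefix-independent objectives.

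## 1 Introduction

**Window objectives.** A parity objective asks that recurring odd priorities be answered by smaller even ones, and sets no deadline. The window mechanism [5] adds one. A window opens at every step, and it closes once the least priority seen since its opening is even. A *fixed* objective prescribes a bound $\lambda$ on the size of windows, whereas a *bounded* objective asks only that some bound exist. *Direct* objectives constrain all windows, and *indirect* objectives disregard a finite prefix. Window parity objectives have been studied on graphs [4] and in timed games [14, 15].

**Window size and memory.** Main, Randour and Sproston [15] solve timed games with conjunctions of $K$ bounded objectives. Let $r$ be the number of odd priorities, let $b=r+1$, and let $L\times\mathsf{Reg}$ be the set of state regions. They prove that a player who wins the bounded objective also wins the fixed one for

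$$\lambda=8\,|L|\,|\mathsf{Reg}|\,Kb^K+3 .$$

Their strategy has $4Kb^K$ memory states in the direct case. In the indirect case, this number is multiplied by the number of iterations of a fixed-point computation. The first bound is the deadline that a synthesized controller guarantees, and the second is the size of that controller. We ask how far they can be lowered.

**Contributions.** Let $G=1+b+\dots+b^{K-1}$. The following results hold in the direct and indirect cases.

- *Window size.* The bound $NG+1$ suffices, where $N$ is the number of vertices of a graph game, or the number of state regions of a timed game in which the global clock is an integer (Theorem 5). This improves the bound of [15] by a factor of order at least $Kb$. On graphs it is optimal up to an additive $O(KbG)$. In timed games it is optimal up to a factor that depends only on the number of clocks (Theorem 9).
- *Memory on graphs.* The worst-case memory is exactly $Kb^{K-1}$ (Theorems 6 and 10).
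- *Memory in timed games.* For region strategies, the worst case lies between $(K+b)b^{K-1}$ and $(K+2b)b^{K-1}$. For arbitrary Mealy machines, which can read the value of the global clock, it lies between $b^K$ and $2b^K$ (Theorems 6 and 10).

All lower bounds come from one family of games. The two upper bounds, on window size and on memory, are attained by different strategies.

**Comparison.** On graphs, the case $r=1$ is that of request-response games with $K$ pairs. Wallmeier, Hütten and Thomas [16] proved that $O(K2^K)$ memory states suffice for these games. Chatterjee, Henzinger and Horn [7] lowered this bound and proved a lower bound that nearly matches it. We show that the answer is exactly $K2^{K-1}$. For $r=1$ we do not claim the upper bound as new, and our contribution is the lower bound that meets it.

For waiting times on $n$ vertices, Horn, Thomas, Wallmeier and Zimmermann [13] give the upper bound $nK2^K$ and an example with waiting time above $2^K$. We show that the worst case is $(2^K-1)(n-O(K))$ (Corollary 11).

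For general $r$ on graphs, Bruyère, Hautem and Randour [4] show that exponential memory is necessary and sufficient. In one dimension they obtain a window bound of order $rn$, which Theorem 5 lowers to $n+1$.

**Related work.** Our games extend the binary countdown with challenges of [13, Example 4]. Forcing a strategy to display its memory is the idea behind the lower bound $2^K-1$ for generalized reachability [9, 3].

For the upper bounds, we borrow three ideas. Fijalkow and Zimmermann [10] obtain positional strategies in one dimension by pretending that the largest affordable request is pending. Our queue of dimensions is an appearance record in the style of [12]. Ignoring coordinates that can only grow is an argument also used in [13, Section 4.1]. The pending vectors and the layers of Section 3 come from [15]. As in that paper, we assume a global clock, without which infinite memory may be needed [8].

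**Outline.** Section 2 fixes the definitions. Section 3 reduces both kinds of games to finite arenas and tracks open windows in them. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 compares the timed and untimed settings.

## 2 Preliminaries

**Notation.** Throughout, $K,r\ge1$, $b=r+1$ and $G=\sum_{i=0}^{K-1}b^i$. We let $X=\{0,\dots,r\}^K$, ordered componentwise. For $x\in X$, we write $x_{-j}$ for $x$ without its $j$-th coordinate.

**Timed games.** We use the model of [1, 15]. A timed automaton [2] has finitely many locations, clocks and edges. Locations carry invariants, and edges carry a guard, an action and a set of clocks to reset. Guards and invariants are conjunctions of comparisons between a clock and a natural number. An action determines at most one enabled edge. The *global clock* $\gamma$ is never reset. A state consists of a location and a clock valuation that satisfies its invariant.

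The actions are divided between the players $\mathcal P_1$ and $\mathcal P_2$. A move $(\delta,a)$ waits for $\delta\ge0$ time units and then performs an action $a$ of the player, or nothing if $a=\bot$. At each step, both players propose an enabled move. The move with the smaller delay is executed, and a tie may be resolved either way. The step is *blamed* on $\mathcal P_1$ if its delay is at most that of $\mathcal P_2$ and the new state is the one that its move leads to.

A play is *divergent* if $\gamma$ is unbounded along it, and *convergent* otherwise. $\mathcal P_1$ wins the divergent plays that satisfy the objective, and the convergent plays with finitely many blamed steps. A strategy is winning from a state if $\mathcal P_1$ wins all of its outcomes from that state.

**Regions.** We use the usual region equivalence [2], refined as in [15] so that the fractional part of $\gamma$ is always tracked. The region of a state $s$ is written $[s]$. Equivalent states pass through the same sequence of regions as time elapses, and they enable the same edges, with equivalent results. With $k$ clocks other than $\gamma$, whose largest constants are $c_1,\dots,c_k\ge1$, and with $\gamma$ absent from all constraints, there are $O_k(c_1\cdots c_k)$ regions per location.

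**Graph games.** A graph game is played on a finite directed graph without dead ends. Each vertex belongs to one player, who chooses its successor. Every step takes one time unit.

**Objectives.** Each location or vertex has a vector of priorities in $\{0,\dots,2r\}^K$. This covers priorities in $\{0,\dots,\mathsf D-1\}$, as in [15], with $r=\lfloor \mathsf D/2\rfloor$.

The window opened at index $n$ in dimension $j$ *closes* at the first index $m\ge n$ such that the least priority of dimension $j$ at the indices $n,\dots,m$ is even. Its *size* is the time elapsed between $n$ and $m$. For an integer $\lambda\ge1$, we consider four objectives.

- $\mathsf{GDFTW}(\lambda)$ requires that all windows close and have size less than $\lambda$.
- $\mathsf{GFTW}(\lambda)$ requires the same of all windows opened from some index on.
- $\mathsf{GDBTW}$ and $\mathsf{GBTW}$ are the respective unions of these objectives over all $\lambda$.

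**Strategies.** A *Mealy machine* has a finite set of memory states, one of which is initial. From its memory state and the current game state, it determines a move and its next memory state. Its *size* is the number of memory states.

In a timed game, the machine is a *region strategy* if, in each memory state, it treats equivalent game states alike. That is, it performs the same update and proposes the same action, after delays that traverse the same regions and end in the same region.

## 3 Tracking open windows

This section prepares the upper bounds. Section 3.1 presents timed games and graph games as finite arenas. Section 3.2 summarizes the open windows by a vector. Section 3.3 splits the winning positions into layers, so that direct and indirect objectives can be treated together.

### 3.1 Arenas

An *arena* has a finite set $V$ of positions with priority vectors, and a set of pairs of positions called *ticks*. Each position has a nonempty set of moves. A move is a pair $(O,B)$ with $B\subseteq O\subseteq V$ and $O\ne\emptyset$. At each step, $\mathcal P_1$ chooses a move and $\mathcal P_2$ chooses the next position in $O$. The step is blamed if this position is in $B$.

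Time is counted in ticks. A play is divergent if it has infinitely many ticks. It *stalls* if it has finitely many ticks and finitely many blamed steps. $\mathcal P_1$ wins the plays that stall and the divergent plays that satisfy the objective.

A graph game is an arena in which every step is a tick and no step is blamed. In this case we let $N=|V|$.

For a timed game, call a move *short* if its delay $\delta$ is less than $1$ and no integer lies strictly between $\gamma$ and $\gamma+\delta$. The positions of the arena are the state regions. A short move of $\mathcal P_1$ from $s$, with delay $\delta$ and target $s'$, yields a move $(O,B)$ at $[s]$. Here $B=\{[s']\}$, and $O$ consists of $[s']$ and the regions that $\mathcal P_2$ can reach from $s$ by a move of delay at most $\delta$. A tick is a step from a region where $\gamma$ is not an integer to a region where it is. We let $N$ be the number of state regions in which $\gamma$ is an integer.

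**Lemma 1.** *Consider a timed game and its arena.*

1. *If $\mathcal P_1$ wins $\mathsf{GDBTW}$ (respectively $\mathsf{GBTW}$) from $s$, then it wins the same objective from $[s]$ in the arena.*
2. *Every arena strategy can be carried out with short moves so that each outcome projects to an outcome in the arena. Along it, $\lfloor\gamma\rfloor$ grows by one at ticks and is otherwise constant, and every blamed step is blamed in the arena. A Mealy machine becomes a region strategy of the same size.*

*Proof.* A short move can be matched from every equivalent state by a short move with the same action and the same sequence of regions. The two moves yield the same pair $(O,B)$. Fixing such a family of moves for each position and each arena move gives the second item.

For the first item, let $\sigma$ be winning. We first make its moves short. When $\sigma$ proposes a move that is not short, we propose $(\delta',\bot)$ instead, where $\delta'=\min\{1/2,\lfloor\gamma\rfloor+1-\gamma\}$. This delay is smaller than the one proposed by $\sigma$. If it is executed, we report it to $\sigma$ as a move of $\mathcal P_2$. Each outcome then has the same states as an outcome of $\sigma$. The only additional blamed steps are executed replacements, and infinitely many of them make time diverge. The new strategy is therefore winning.

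We simulate this strategy in the arena. If $\mathcal P_2$ chooses the position in $B$, we execute the move of $\mathcal P_1$. Otherwise, we execute a move of $\mathcal P_2$ that leads to the chosen region. The two plays have the same priorities and the same blamed steps, and the number of ticks in a segment differs from its duration by less than one. ∎

### 3.2 Pending requests

The priority $2(r-a)+1$ is a *request of level* $a$, for $1\le a\le r$. The priority $2(r-a)$ is a *response of level* $a$, for $0\le a\le r$. They act on a value $y\in\{0,\dots,r\}$ as follows. A request of level $a$ replaces $y$ by $\max(y,a)$. A response of level $a$ replaces $y$ by $0$ if $y\le a$, and leaves it unchanged otherwise. The priority $2r$ has no effect.

For $x\in X$ and a position $v$, let $x\cdot v$ be the result of applying the priorities of $v$ in each dimension. A *configuration* is a pair $(v,x)$, and its successors have the form $(v',x\cdot v)$. Dimension $j$ is *cleared* at $(v,x)$ if $(x\cdot v)_j=0$. We use three properties.

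- **(U1)** If $x\le x'$, then $x\cdot v\le x'\cdot v$.
- **(U2)** If $j$ is not cleared at $(v,x)$, then $(x\cdot v)_j\ge x_j$.
- **(U3)** If $x_j=0$ at index $n$, then the window of dimension $j$ opened at $n$ closes at the first index $m\ge n$ at which $j$ is cleared. For any initial vector, when $j$ is cleared, all windows of dimension $j$ opened so far are closed.

The first two are immediate. For (U3), a value started at $0$ equals the level of the least priority seen for as long as that priority is odd. It becomes $0$ when that priority becomes even. The second sentence of (U3) follows by (U1).

### 3.3 Layers

A play from a configuration is *good* if it stalls, or if it is divergent and clears every dimension infinitely often. Let $Z_0=\emptyset$. For $i\ge1$, let $W_i$ be the set of configurations from which $\mathcal P_1$ can force the play to visit $Z_{i-1}$ or to be good, and let $Z_i=\{v\mid(v,0)\in W_i\}$.

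The sets $Z_i$ are increasing, and we let $Z$ be their union. The *layer* of $v\in Z$ is the least $i$ with $v\in Z_i$. By (U1), each $W_i$ is downward closed in $x$. The next lemma is the argument of [15, Section 5.2], restated for arenas.

**Lemma 2.** *If $\mathcal P_1$ wins $\mathsf{GDBTW}$ from $v$, then $v\in Z_1$. If it wins $\mathsf{GBTW}$ from $v$, then $v\in Z$.*

*Proof.* By (U3), a divergent play in which all windows close is good. This gives the first claim.

Suppose that $\sigma$ wins $\mathsf{GBTW}$ from $v\notin Z$. Since $Z=Z_{i-1}=Z_i$ for large $i$, every history of $\sigma$ that ends outside $Z$ has a continuation, consistent with $\sigma$, that avoids $Z$ and is not good from the vector $0$. This continuation is divergent because $\sigma$ is winning. By (U3), one of its windows never closes. We follow it until this window has been open for $t$ ticks, and repeat with $t+1$. The resulting outcome is divergent and violates $\mathsf{GBTW}$, a contradiction. ∎

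Let $Y_i=\{(v,x)\in W_i\mid v\notin Z_{i-1}\}$. This set is downward closed in $x$, and its positions are those of layer $i$. A configuration is *valid* if it belongs to some $Y_i$. A move at a configuration of $Y_i$ is *safe* if every successor is in $Y_i$ or has its position in $Z_{i-1}$. In the latter case, the play *descends*.

The *layer game* is played on $Y_i$ with safe moves only, and it stops upon descending. A strategy that witnesses membership in $W_i$ stays in $W_i$, and thus uses safe moves, until it descends. We obtain the following property.

> $(*)$ From every configuration of the layer game, $\mathcal P_1$ has a strategy whose infinite outcomes are all good.

We use the fact that, in a finite game with a parity condition on edges, one positional strategy wins from the whole winning set [17].

**Lemma 3.** *The layer game has positional strategies $\tau_0,\tau_1,\dots,\tau_K$, defined on all of $Y_i$, with the following properties. Every infinite outcome of $\tau_0$ without a tick stalls. For $j\ge1$, every infinite outcome of $\tau_j$ that never clears $j$ stalls.*

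*Proof.* Redirect to a winning sink the steps that descend, and the steps that tick (for $\tau_0$) or clear $j$ (for $\tau_j$). Stalling is a co-Büchi condition on the remaining steps. By $(*)$, $\mathcal P_1$ wins the resulting game from everywhere. ∎

## 4 Upper bounds

For this entire section, we fix a graph game or a timed game, together with its arena. By Lemmas 1 and 2, it suffices to win the direct objectives from $Z_1$ and the indirect objectives from $Z$. Our strategies play safe moves, so the layer never increases. Every outcome thus has a *last layer*, which it never leaves. For an outcome that starts in $Z_1$, this is the first layer as well.

### 4.1 Window size

We first measure how many ticks $\mathcal P_1$ needs in order to clear a given dimension. The important point is that this measure is monotone in the vector.

**Lemma 4.** *For each layer $i$ and dimension $j$, there is a function $\mathrm{rk}_j\colon Y_i\to\mathbb N$ that is non-decreasing in $x$ and has the following property. From each $\kappa\in Y_i$, $\mathcal P_1$ has a finite-memory strategy in the layer game whose outcomes all satisfy one of these conditions.*

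1. *The outcome descends no later than its first tick.*
2. *It has no tick and stalls.*
3. *It has a first tick. Either $j$ is cleared at some step up to and including this tick, or this tick leads to a configuration $\kappa'$ with $\mathrm{rk}_j(\kappa')<\mathrm{rk}_j(\kappa)$.*

*Proof.* Let $A_0=\emptyset$. Let $A_{t+1}$ be the set of configurations from which $\mathcal P_1$ can force one of the three conditions, with $\kappa'\in A_t$ in place of the inequality. These sets are increasing. They are downward closed in $x$ by induction: moves that are safe for a vector are safe for smaller ones, and (U1) applies. Let $\mathrm{rk}_j(\kappa)$ be the least $t$ with $\kappa\in A_t$. Once a flag records whether $j$ has been cleared, the condition is a parity condition, so finite memory suffices.

It remains to show that the limit $A$ of these sets is $Y_i$. Suppose that $\kappa\in Y_i\setminus A$, and take a strategy given by $(*)$. Some outcome violates all three conditions for $A$. This outcome has a tick, as it would otherwise descend or stall. Its first tick therefore leads to $Y_i\setminus A$ without $j$ having been cleared. Repeating this argument yields a divergent outcome that never clears $j$, which contradicts $(*)$. ∎

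The strategy always works on the dimension that has waited longest. Suppose that $j$ is waiting and that $p$ dimensions, including $j$, have waited at least as long. These $p$ coordinates can only grow, so progress must come from the other $K-p$. Summing over $p$ gives $G$.

**Theorem 5.** *Let $\lambda=NG+1$. In timed games and in graph games, the winning sets of $\mathcal P_1$ for $\mathsf{GDBTW}$ and $\mathsf{GDFTW}(\lambda)$ coincide, and so do those for $\mathsf{GBTW}$ and $\mathsf{GFTW}(\lambda)$. Finite-memory strategies suffice, and in timed games they can be taken to be region strategies.*

*Proof.* The strategy maintains a vector and a queue of the $K$ dimensions. At the start, and whenever the layer changes, the vector is set to $0$. Within a layer, the play is cut into *rounds*, each ending with a tick. In each round, $\mathcal P_1$ follows Lemma 4 for the dimension at the head of the queue. At the end of the round, the dimensions cleared during it move to the back, and the others keep their order. This uses finite memory.

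Consider an outcome in its last layer. If it has finitely many ticks, then its last round is infinite and it stalls. Otherwise, number the rounds from $0$ and let $(v_t,x^t)$ be the configuration at the start of round $t$. For $t\ge1$, the position $v_t$ is entered by a tick, so it takes at most $N$ values.

Suppose that $j$ is not cleared in rounds $t_0,\dots,t_1-1$, where $1\le t_0\le t_1$. For $t_0\le t\le t_1$, let $P_t$ consist of $j$ and the dimensions ahead of it at the start of round $t$. Then $P_{t+1}$ is $P_t$ without the dimensions cleared in round $t$.

Let $t<t'$ with $P_t=P_{t'}=P$. No dimension of $P$ is cleared in rounds $t,\dots,t'-1$. The head $h\in P$ of the queue is thus the same in all these rounds, and

$$\mathrm{rk}_h(v_{t'},x^{t'})<\mathrm{rk}_h(v_t,x^t).$$

By (U2), $x^{t'}\ge x^t$ on $P$. If we had $v_t=v_{t'}$ and $x^t=x^{t'}$ outside $P$, this would contradict the monotonicity of $\mathrm{rk}_h$. Hence $P_t=P$ holds for at most $Nb^{K-|P|}$ values of $t$. The sets $P_t$ are nonempty and form a chain, so

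$$t_1-t_0+1\le\sum_{p=1}^{K}Nb^{K-p}=NG .$$

It follows that, for every $t\ge0$, each dimension is cleared in one of the rounds $t+1,\dots,t+NG$. By (U3), a window opened in round $t$ closes by round $t+NG$. The integer part of the time is constant within a round and grows by one between rounds. The size of the window is therefore less than $NG+1$. ∎

### 4.2 Memory

To save memory, we let $\mathcal P_1$ work on the dimensions in cyclic order. While it works on $j$, it does not store $x_j$. It pretends instead that $x_j$ has the largest value for which the configuration is valid. This value can rise only finitely often before $j$ is cleared, so progress is not endangered. In a timed game, one more mode is needed to let time pass, and this mode stores the whole vector.

**Theorem 6.** *For each of $\mathsf{GDBTW}$ and $\mathsf{GBTW}$, $\mathcal P_1$ can win from its whole winning set with*

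1. *a Mealy machine of size $Kb^{K-1}$ in a graph game;*
2. *a region strategy of size $Kb^{K-1}+2b^K$ in a timed game;*
3. *a Mealy machine of size $2b^K$ in a timed game.*

*Proof.* At a position $v$, the strategies $\tau_j$ are always those of Lemma 3 for the layer of $v$.

*Items 1 and 2.* The memory states of *mode* $j\in\{1,\dots,K\}$ are the pairs $(j,y)$, where $y$ is a vector indexed by the dimensions other than $j$. In a timed game, there are also the states $(0,x,\beta)$ of mode $0$, with $x\in X$ and $\beta\in\{0,1\}$. The initial state is $(1,0)$.

In state $(j,y)$ at $v\in Z$, the machine proceeds as follows.

- If no extension of $y$ gives a valid configuration at $v$, it replaces $y$ by $0$.
- It takes the extension $\hat x$ of $y$ with the largest $j$-th coordinate such that $(v,\hat x)$ is valid. It plays $\tau_j(v,\hat x)$ and computes $x'=\hat x\cdot v$.
- If $x'_j\ne0$, it moves to $(j,x'_{-j})$. Otherwise, the current *phase* ends and it moves to $(j+1,x'_{-(j+1)})$. After mode $K$, it moves instead to $(1,x'_{-1})$ in a graph game, and to $(0,x',0)$ in a timed game.

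In state $(0,x,\beta)$ at $v\in Z$, there are two cases.

- If $\beta=1$ and $\gamma$ is an integer in $v$, then a tick has just occurred. The phase ends, and the machine acts as in state $(1,x_{-1})$.
- Otherwise, it takes $\hat x=x$ if $(v,x)$ is valid, and $\hat x=0$ if not. It plays $\tau_0(v,\hat x)$ and moves to $(0,\hat x\cdot v,\beta')$, where $\beta'=1$ exactly when $\gamma$ is not an integer in $v$.

Consider an outcome from the moment it enters its last layer. Let $v_n$ be its positions and $\hat x^n$ the vectors used. Moves are safe, so $(v_{n+1},\hat x^n\cdot v_n)$ is valid. Hence no stored vector is replaced by $0$ after the first step, and

$$\hat x^{n+1}\ge\hat x^n\cdot v_n .$$

Equality holds in every coordinate except possibly $j$, if step $n+1$ is played in mode $j\ge1$. By (U1), $\hat x^n$ dominates the true vector, started from $0$ on entering the layer. By (U3), the end of a phase of mode $j\geq 1$ closes all windows of dimension $j$ opened in this layer.

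We claim that an outcome with an infinite phase stalls. In mode $0$, it follows $\tau_0$ without a tick, and Lemma 3 applies. In mode $j\ge1$, property (U2) gives

$$\hat x^n_j\le(\hat x^n\cdot v_n)_j\le\hat x^{n+1}_j .$$

The sequence $\hat x^n_j$ is thus eventually constant, and from then on $\hat x^{n+1}=\hat x^n\cdot v_n$. This suffix follows $\tau_j$ without clearing $j$, and Lemma 3 applies again.

Now consider an outcome with infinitely many phases. It is divergent, since each cycle through the modes contains a tick. Within the last layer, the number of ticks in a phase is bounded in terms of $|V|$ and the size of the machine. Otherwise, a pair of a position and a memory state would repeat within the phase, with a tick in between. Iterating this cycle would give a divergent outcome with an infinite phase, contrary to the claim. The windows opened in the last layer are therefore bounded.

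*Item 3.* The machine stores $x\in X$ and a bit $\beta$, both initially $0$. Let $\Delta=|V|b^K+1$ and cut time into the blocks $[t\Delta,(t+1)\Delta)$. The odd blocks are assigned to the dimensions in cyclic order. The machine reads the current block from $\gamma$.

In a state with region $v$, it first replaces $x$ by $0$ if $(v,x)$ is not valid. In an even block, it plays $\tau_0$ and sets $\beta=0$. In an odd block assigned to $j$, it plays $\tau_0$ if $\beta=1$. If $\beta=0$, it plays $\tau_j$, and sets $\beta=1$ if $j$ is cleared. It then updates $x$ to $x\cdot v$. Moves are realized as in Lemma 1.

Along a convergent outcome, the layer, the block and $\beta$ are eventually constant, and ticks cease. The outcome then follows $\tau_0$ without a tick, or some $\tau_j$ without clearing $j$, so it stalls.

A divergent outcome visits every block from its start on, because moves are short. Consider an odd block that is assigned to $j$ and is spent entirely in the last layer. It is entered with $\beta=0$, and $\Delta$ ticks start in it. If $j$ were not cleared in this block, two of these ticks would start from the same configuration. This would give a cycle of $\tau_j$ that ticks and does not clear $j$, contradicting Lemma 3. The windows opened in the last layer are again bounded. ∎

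## 5 Lower bounds

We now show that the bounds of Section 4 are tight, in the sense stated in the introduction. Section 5.1 presents a family of games in which $\mathcal P_1$ must repeatedly announce the pending vector. Sections 5.2 and 5.3 analyze two ways for $\mathcal P_2$ to play them.

### 5.1 The countdown game

The graph game $H_n$ is given by the following table, where $1\le i,j\le K$ and $0\le a\le r$. Unspecified priorities are $2r$. The vertices $\mathit{trap}$ and $\mathit{claim}_{i,a}$ belong to $\mathcal P_2$, and all others to $\mathcal P_1$. The initial vertex is $\mathit{trap}$.

| Vertex | Priorities | Successors |
|---|---|---|
| $\mathit{trap}$ | | $\mathit{trap}$, $\mathit{flush}$ |
| $\mathit{flush}$ | response of level $r$ in all dimensions | $\mathit{reset}$ |
| $\mathit{reset}$ | request of level $r$ in all dimensions | $\mathit{hub}$ |
| $\mathit{hub}$ | | $\mathit{ask}_1$, through a *corridor* of $n$ further vertices |
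| $\mathit{ask}_i$ | | $\mathit{claim}_{i,0},\dots,\mathit{claim}_{i,r}$ |
| $\mathit{claim}_{i,a}$ | | $\mathit{ask}_{i+1}$ (*accept*), $\mathit{test}_{i,a}$ (*challenge*), and $\mathit{clear}_{i,a}$ if $a\ge1$ (*decrement*) |
| $\mathit{test}_{i,a}$ | response of level $a$ in dimension $i$, and of level $r$ in the others | $\mathit{trap}$ |
| $\mathit{clear}_{i,a}$, $a\ge1$ | response of level $r$ in dimension $i$ | $\mathit{dec}_{i,a}$ |
| $\mathit{dec}_{i,a}$, $a\ge1$ | request of level $a-1$ in dimension $i$ (if $a\ge2$), and of level $r$ in dimensions $1,\dots,i-1$ | $\mathit{hub}$ |
| $\mathit{choose}=\mathit{ask}_{K+1}$ | | $\mathit{serve}_1,\dots,\mathit{serve}_K$ |
| $\mathit{serve}_j$ | response of level $r$ in dimension $j$ | $\mathit{reset}$ |

The game has $n+4Kb+5$ vertices. We write $x$ for the pending vector, started from $0$. A *pass* begins at each visit to $\mathit{hub}$. During it, $\mathcal P_1$ claims the coordinates of $x$ one by one, and a claim $(i,a)$ is a *lie* if $a<x_i$. A decrement at $(i,a)$ sets $x_i$ to $a-1$, sets the lower coordinates to $r$, and leaves the higher ones unchanged.

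The timed game $T_n$ depends on pairwise coprime positive integers $c_1,\dots,c_k$, with product $c$. Its clocks are $z_1,\dots,z_k$ and $\gamma$, and it is obtained from $H_n$ as follows.

- Vertices become locations. We add a location $\mathit{wait}$, with priorities $2r$, that follows $\mathit{choose}$ and leads to $\mathit{reset}$. The loop on $\mathit{trap}$ is removed.
- Each edge has its own action. Each edge between distinct locations resets $z_1,\dots,z_k$.
- The challenge edges, the decrement edges and the edge out of $\mathit{trap}$ belong to $\mathcal P_2$. All other edges, including the accept edges, belong to $\mathcal P_1$.
- The location $\mathit{trap}$ has no invariant, and its exit has guard $z_1\ge1$.
- The location $\mathit{wait}$ has invariant $z_1\le1$, and its exit has guard $z_1=1$.
- Each corridor location has invariant $\bigwedge_i z_i\le c_i$, and its exit has guard $\bigwedge_i z_i=c_i$. For all $i\ne l$, it has a loop with guard $z_i=c_i\wedge z_l<c_l$ that resets $z_i$.
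- All other locations have invariant $z_1\le0$.

In a corridor location, $z_i$ reaches $c_i$ exactly at the positive multiples of $c_i$. Before time $c$, a clock that reaches its bound can be reset. At time $c$, only the exit is enabled. Crossing the location thus takes exactly $c$ time units. For $H_n$, we set $c=1$.

**Lemma 7.** *$\mathcal P_1$ wins $\mathsf{GDBTW}$ in $H_n$ and in $T_n$.*

*Proof.* $\mathcal P_1$ always claims $a=x_i$, and it takes the successors of $\mathit{choose}$ in cyclic order. In $T_n$, it proposes each edge as early as possible, and it proposes $(1,\bot)$ in $\mathit{trap}$. Pure delays of $\mathcal P_2$ only repeat a location, which does not change $x$.

Every decrement lowers $\sum_i x_ib^{i-1}$, so there are at most $b^K$ passes between consecutive visits to $\mathit{reset}$. A challenge clears all dimensions, so no window is open in $\mathit{trap}$. Moreover, each dimension is cleared at least once during any $K+1$ consecutive returns to $\mathit{reset}$. Windows are therefore bounded on divergent outcomes.

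Suppose that an outcome in $T_n$ has infinitely many blamed steps. Each of them is an edge or a unit delay in $\mathit{trap}$. If infinitely many edges are taken, then $\mathit{reset}$ is entered infinitely often, so $\mathit{trap}$ or $\mathit{wait}$ is crossed infinitely often. In all cases, time diverges. ∎

For the lower bounds, it suffices to let $\mathcal P_2$ play $T_n$ as if it were a graph game. We say that $\mathcal P_2$ *yields* if it proposes a pure delay equal to that of $\mathcal P_1$ and the move of $\mathcal P_1$ is executed. Such a step is blamed. A history or play of $T_n$ is *plain* if $\mathcal P_2$ behaves as follows.

- At a claim, it either takes one of its edges at once, or it accepts by yielding.
- In $\mathit{trap}$, it fixes a positive integer and keeps proposing to leave after that total time. Ties are resolved in its favor.
- Everywhere else, it yields.

A plain outcome of a winning strategy leaves every location, since it would otherwise be convergent with infinitely many blamed steps. In $H_n$, all histories and plays are called plain. In both games, $\mathcal P_2$ can return to $\mathit{reset}$ from any plain history of a winning strategy, by accepting all claims and leaving $\mathit{trap}$.

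An indirect objective tolerates finitely many mistakes. The next lemma moves past them.

**Lemma 8.** *Let $\sigma$ win $\mathsf{GBTW}$ in $H_n$ or $T_n$. There are a bound $\lambda$ and a plain history $h$ of $\sigma$, ending on arrival in $\mathit{reset}$, such that every plain continuation of $h$ consistent with $\sigma$ has the following properties.*

1. *No window opened at or after the end of $h$ stays open for $\lambda$ time units.*
2. *No lie occurs after $h$.*

*If $\sigma$ wins $\mathsf{GFTW}(\lambda')$, then one can take $\lambda=\lambda'$.*

*Proof.* Suppose that the first property fails for all $h$ and $\lambda$. For $t=1,2,\dots$, we extend the current history until a new window has stayed open for $t$ time units, and then return to $\mathit{reset}$. This yields a divergent outcome that violates $\mathsf{GBTW}$. Using $\lambda'$ in place of every $t$ proves the last sentence.

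After $\mathit{reset}$, the vector is $(r,\dots,r)$ whatever happened before. So by (U3), $x_i>0$ at a later point means that a window opened at or after the end of $h$ is still open. If $\mathcal P_1$ tells a lie $(i,a)$, then $\mathcal P_2$ can challenge it, which leaves $x_i>0$, and stay in $\mathit{trap}$ for $\lambda$ time units. This contradicts the first property. ∎

### 5.2 Window size

$\mathcal P_2$ protects the dimensions that have not yet been served and runs a base-$b$ counter on the others. Each time $\mathcal P_1$ serves a new dimension, the counter gains a digit.

**Theorem 9.** *If $\mathcal P_1$ wins $\mathsf{GDFTW}(\lambda)$ or $\mathsf{GFTW}(\lambda)$ in $H_n$ or $T_n$, then $\lambda>ncG$. Consequently, the following hold in both the direct and the indirect case.*

1. *For every $N\geq 4Kb+5$, there is a graph game with $N$ vertices in which $\mathcal P_1$ wins the bounded objective, but does not win the fixed objective for any $\lambda\le(N-4Kb-5)G$.*
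2. *For every fixed $k\ge1$, the bound of Theorem 5 is optimal up to a constant factor for timed games with $k$ clocks other than $\gamma$.*

*Proof.* Take $h$ from Lemma 8 for the given $\lambda$. From $h$ on, let $P$ be the set of dimensions $j$ for which $\mathit{serve}_j$ has not yet been visited. In each pass, $\mathcal P_2$ decrements the first claim $(i,a)$ with $i\notin P$ and $a\ge1$, and accepts all claims before it. If there is no such claim, it accepts everything. No dimension is cleared while it belongs to $P$.

Let $i_1<\dots<i_m$ be the dimensions outside $P$, and let

$$\mathrm{val}(x)=\sum_{l=1}^m x_{i_l}b^{l-1}.$$

After $\mathit{reset}$, this value is $b^m-1$. Suppose that $\mathcal P_2$ decrements at $(i_l,a)$. As there are no lies, $x_{i_1}=\dots=x_{i_{l-1}}=0$ and $a\ge x_{i_l}$. The value therefore changes by at least $(b^{l-1}-1)-b^{l-1}=-1$. A pass that reaches $\mathit{choose}$ has $\mathrm{val}(x)=0$, again because there are no lies. Hence going from $\mathit{reset}$ to $\mathit{choose}$ takes at least $b^{K-|P|}$ passes.

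Each visit to $\mathit{choose}$ removes at most one element from $P$. So $P$ is still nonempty after the corridor has been crossed $\sum_{p=1}^Kb^{K-p}=G$ times. For a dimension in $P$ at that moment, the window opened at the end of $h$ has stayed open for at least $ncG$ time units. Thus $\lambda>ncG$.

The first consequence follows from Lemma 7. For the second, take $n\ge4Kb+6$. Then $T_n$ has at most $2n$ locations, so $N=O_k(nc)$ and $ncG=\Omega_k(NG)$. ∎

### 5.3 Memory

$\mathcal P_2$ now fixes a vector $x^*$ and lets $\mathcal P_1$ reach $\mathit{choose}$ only after claiming exactly $x^*$. The dimensions with $x^*_j=r$ are then never cleared by a decrement, so $\mathcal P_1$ must serve each of them itself. In the timed game, it must also let time pass. Each of these obligations takes a separate memory state.

**Theorem 10.** *Let $\mathcal M$ be a Mealy machine that wins $\mathsf{GDBTW}$ or $\mathsf{GBTW}$ from the initial state.*

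1. *In $H_0$, the size of $\mathcal M$ is at least $Kb^{K-1}$.*
2. *In $T_0$ with $k=c_1=1$, the size of $\mathcal M$ is at least $Kb^{K-1}+b^K$ if it is a region strategy.*
3. *In the same timed game, the size of $\mathcal M$ is at least $b^K$ in any case.*

*Proof.* Take $h$ from Lemma 8. For $x^*\in X$, let $\pi(x^*)$ be the plain continuation of $h$ in which $\mathcal P_2$ decrements a claim $(i,a)$ if $a>x^*_i$, and accepts it otherwise.

Along $\pi(x^*)$, we have $x\ge x^*$ at every visit to $\mathit{hub}$. Indeed, this holds after $\mathit{reset}$, and a decrement sets $x_i$ to $a-1\ge x^*_i$ without lowering another coordinate. There are no lies, so every claim $(i,a)$ satisfies $a\ge x^*_i$. Hence *a pass that reaches $\mathit{choose}$ claims exactly $x^*$.*

The play $\pi(x^*)$ is divergent. In $T_0$, this is because it has infinitely many blamed steps and $\mathcal M$ is winning. It never enters $\mathit{trap}$ after $h$, so in $T_0$ it must visit $\mathit{wait}$.

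If $x^*_j=r$, then dimension $j$ is never decremented. The window opened in dimension $j$ at the end of $h$ must close by Lemma 8, so $\pi(x^*)$ visits $\mathit{serve}_j$.

*Item 1.* For a memory state $\mathfrak m$, start $\mathcal M$ at $\mathit{hub}$ in state $\mathfrak m$ and let $\mathcal P_2$ accept everything. Let $f(\mathfrak m)$ consist of the vector claimed and the successor selected at $\mathit{choose}$. By the above, the image of $f$ contains $(x^*,\mathit{serve}_j)$ whenever $x^*_j=r$. There are $Kb^{K-1}$ such pairs.

*Item 2.* In a plain play of $T_0$, every state from $\mathit{hub}$ to $\mathit{choose}$ has $z_1=0$ and a positive integer value of $\gamma$. Any two such states with the same location are equivalent. For a region strategy, $f(\mathfrak m)$ therefore depends only on $\mathfrak m$. It is undefined if the machine never makes its choice. The image of $f$ contains the pairs of item 1, and also $(x^*,\mathit{wait})$ for each of the $b^K$ vectors $x^*$.

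*Item 3.* In $\pi(x^*)$, no time elapses between the end of $h$ and the first later visit to $\mathit{choose}$. The pass that leads to this visit thus starts from a game state that does not depend on $x^*$. From this game state, the vector claimed when $\mathcal P_2$ accepts everything is a function of the memory state. This function takes all $b^K$ values. ∎

We close with request-response games on graphs. Such a game has $K$ pairs of sets of vertices, and every visit to the first set of a pair must be followed, at the same step or later, by a visit to the second. The number of steps until then is the *waiting time*.

**Corollary 11.** *Consider request-response games with $K$ pairs that are won by $\mathcal P_1$.*

1. *A Mealy machine of size $K2^{K-1}$ suffices to win, and this size is necessary in a game with $8K+5$ vertices.*
2. *On $N$ vertices, $\mathcal P_1$ can keep all waiting times at most $(2^K-1)N$. For every $N>8K+5$, there is a game in which it cannot keep them below $(2^K-1)(N-8K-5)$.*

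*Proof.* In each dimension, give priority $0$ to responses, $1$ to the remaining requests, and $2$ to all other vertices. This identifies request-response games with the case $r=1$, and waiting times with the sizes of the windows opened at requests. Finite-memory strategies suffice in request-response games [16], and a finite-memory winning strategy bounds the waiting times [13, Section 3]. Such a strategy therefore wins $\mathsf{GDBTW}$, and conversely $\mathsf{GDBTW}$ implies the request-response objective. Theorems 5, 6, 9 and 10 apply with $b=2$ and $G=2^K-1$. ∎

## 6 Comparing the timed and untimed settings

The table summarizes the worst-case bounds for priorities in $\{0,\dots,2r\}$. The last two columns hold for both direct and indirect objectives, and $k$ is the number of clocks other than $\gamma$.

| | Bound in [15] | Upper bound | Lower bound |
|---|---|---|---|
| Window bound, graphs | | $NG+1$ | $(N-4Kb-5)G+1$ |
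| Window bound, timed | $8\lvert L\rvert\lvert\mathsf{Reg}\rvert Kb^K+3$ | $NG+1$ | $\Omega_k(NG)$ |
| Memory, graphs | | $Kb^{K-1}$ | $Kb^{K-1}$ |
| Memory, timed, region strategies | $4Kb^K$ (direct) | $(K+2b)b^{K-1}$ | $(K+b)b^{K-1}$ |
| Memory, timed, all machines | $4Kb^K$ (direct) | $2b^K$ | $b^K$ |

For window size, the two settings behave alike, with regions in the role of vertices. Since $G<2b^{K-1}$, the factor $Kb^K$ of [15] can be replaced by a constant times $b^{K-1}$. In one dimension, the number of priorities plays no role.

For memory, the settings differ. The obligation to let time pass acts as one more dimension, during which no coordinate of the vector can be forgotten. With $K=1$, memoryless strategies suffice on graphs [6, 4], whereas a timed game with one clock besides $\gamma$ can require $r+1$ memory states. This lower bound relies on cycles that take no time. On the other hand, a machine that reads $\gamma$ can use it to schedule the dimensions, which removes the term $Kb^{K-1}$. By Theorem 10, region strategies cannot do so.

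We leave two questions open. One is the exact constant in the two timed memory bounds. The other is whether a single strategy can always meet the window bound and the memory bound simultaneously, up to constant factors.
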